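\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Main}{\textsc{BVE-Main}}
\newcommand{\Chk}{\textsc{Check}}
\newcommand{\Elim}{\textsc{Eliminate}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{From $n^{2/3}$ to $\sqrt n$: The Minimax Regret for Learning in\\ Markov Decision Processes with Low Bellman Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

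\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of online reinforcement learning with a realizable class $\MF$ of value functions and Bellman rank $M$. Under these two assumptions alone, the regret over $n$ episodes with $A$ actions and horizon $H$ is $\widetilde\Theta\big((MAH^2\ln|\MF|)^{1/3}n^{2/3}\big)$. In particular, $\sqrt n$-regret is impossible even with rank two and three actions. The $\sqrt n$ bound of Dong, Peng, Wang and Zhou also assumes that $\MF$ is closed under concatenation, and we show how much of this assumption is needed. If the rank bound holds for roll-in policies that switch between hypotheses at most $k$ times, then the minimax exponent of $n$ is $2^{k+1}/(2^{k+2}-1)$. This gives an infinite hierarchy $2/3,\,4/7,\,8/15,\dots$ of rates. More generally, we allow a different rank for each number of switches and obtain upper and lower bounds that match in all parameters up to factors polylogarithmic in $n$. A single algorithm, which is not told the ranks, attains all of these rates.
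\end{abstract}

\section{Introduction}

Let $\mathcal M=(\mathcal X,\mathcal A,H,p,r)$ be an episodic Markov decision process (MDP) with $A=|\mathcal A|$ actions and a very large state space, divided into $H$ layers. Each episode starts at a fixed state $x_1$. At layer $h$ the learner sees $x_h$, plays $a_h$, receives a random reward $r_h\ge0$ and moves to $x_{h+1}\sim p(\cdot\mid x_h,a_h)$. We normalize so that $\sum_h r_h\le1$. Write $V^\pi$ for the value function of a policy $\pi$, and $V^*,Q^*$ for the optimal value functions. A learner that does not know $p$ or $r$ and plays $\pi^{(1)},\dots,\pi^{(n)}$ has expected \emph{regret}
\[
\E\sum_{i=1}^n\gap(\pi^{(i)}),\qquad\text{where}\quad\gap(\pi):=V^*(x_1)-V^\pi(x_1).
\]
Low Bellman rank is a basic condition under which a near-optimal policy can be found with few episodes, however many states there are. This paper asks how much regret must be paid along the way.

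\subsection{Function approximation}

The learner is given a class $\MF$ of hypotheses $f:\mathcal X\times\mathcal A\to[0,1]$ with $|\MF|\le F$, where $F\ge3$. Each $f$ has a predicted value $V_f(x)=\max_af(x,a)$ and a greedy policy $\pi_f$, with ties broken by a fixed order on the actions. We set $V_f(x_{H+1})=0$.

\begin{assumption}[Realizability]\label{as:real}
The function $f^*:=Q^*$ belongs to $\MF$.
\end{assumption}

\subsection{Bellman rank and switching policies}

The average Bellman error of $f$ at layer $h$ under a roll-in policy $\pi$ is
\[
\ME(f,\pi,h):=\E\big[V_f(x_h)-r_h-V_f(x_{h+1})\ \big|\ a_1,\dots,a_{h-1}\sim\pi,\ a_h=\pi_f(x_h)\big].
\]
It vanishes for $f=f^*$. The \emph{Bellman rank} of Jiang et al.~\cite{jiang} is the largest rank, over $h$, of the matrix $(\ME(f,\pi_g,h))_{f,g\in\MF}$.

The set of roll-in policies in this matrix will be decisive. Let $\pi\circ_h\pi'$ be the policy that follows $\pi$ before layer $h$ and $\pi'$ from layer $h$ on, and put
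\[
\Pi_0:=\{\pi_f:f\in\MF\},\qquad \Pi_{j+1}:=\{\pi\circ_h\pi_f:\ \pi\in\Pi_j,\ f\in\MF,\ h\in[H]\}.
\]
A policy in $\Pi_j$ changes its hypothesis at most $j$ times during an episode.

\begin{assumption}[Rank profile]\label{as:rank}
For numbers $1\le M_0\le M_1\le\dots\le\infty$, the matrix $(\ME(f,\pi,h))_{f\in\MF,\pi\in\Pi_j}$ has rank at most $M_j$, for all $j\ge0$ and $h\in[H]$.
\end{assumption}

Bellman rank at most $M$ is the profile $(M,\infty,\infty,\dots)$. If in addition $\MF$ is closed under layerwise concatenation of its members, then $\Pi_j=\Pi_0$ for all $j$ and the profile is $(M,M,M,\dots)$.

\subsection{From PAC-learning to minimax regret}

Under the first of these profiles, the \textsf{OLIVE} algorithm \cite{jiang} finds an $\varepsilon$-optimal policy with $\widetilde O(M^2AH^3\ln F/\varepsilon^2)$ episodes. Committing to that policy gives regret of order $n^{2/3}$. Under the second profile, Dong, Peng, Wang and Zhou improved the exponent.

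\begin{theorem}[\cite{dong}]\label{thm:ave}
If Assumption~\ref{as:real} holds, the Bellman rank is at most $M$, and $\MF$ is closed under concatenation, then the \textsf{AVE} algorithm has expected regret $\widetilde O\big(\sqrt{M^2AH^4n\ln^3F}\big)$.
\end{theorem}

The closure assumption looks harmless. Any class can be closed under concatenation, which preserves realizability and multiplies $\ln|\MF|$ by at most $H$. But this operation can increase the rank, so Theorem~\ref{thm:ave} leaves open whether low Bellman rank by itself permits $\sqrt n$-regret. We show that it does not, and we find the minimax regret for every profile. For $n\ge4$ let $\bar k:=\lceil\log_2\log_2n\rceil$ and
\begin{equation}\label{eq:rate}
d_j:=M_jAH^2\ln F,\qquad R_k:=\Big(n\prod_{j<k}d_j^{\,2^{-j-1}}\Big)^{1/(2-2^{-k})},\qquad R^*:=\min_{0\le k\le\bar k}R_k .
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
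There are universal constants $c,C>0$ for which the following hold.
\begin{enumerate}[(a)]
\item Under Assumptions~\ref{as:real} and~\ref{as:rank}, the algorithm of Section~\ref{sec:alg}, which does not use the numbers $M_j$, has expected regret at most $CR^*\ln^7n$.
\item Let $M_0\ge2$, $A\ge3$, $n\ge\max\{A,H\}$ and $\min\{H,\ln F\}\ge C\bar k\ln n$. There are a class $\MF$ and a family of at most $F$ MDPs, each satisfying Assumptions~\ref{as:real} and~\ref{as:rank}, such that every learner has expected regret at least $cR^*/\bar k^3$ on some member of the family.
\end{enumerate}
\end{theorem}

We have $\sqrt n\le R^*\le R_0=n$. The restriction $k\le\bar k$ in \eqref{eq:rate} matters only up to a constant, because $R_k\ge R_{\bar k}^{1-2^{-\bar k-1}}\ge R^*/\sqrt2$ for $k>\bar k$. Substituting into \eqref{eq:rate} gives two corollaries.

\begin{corollary}[The hierarchy]\label{cor:hier}
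Suppose that the rank is at most $M$ over $\Pi_k$ and that nothing is assumed about further switches. Let $d=MAH^2\ln F\le n$. In the range of Theorem~\ref{thm:main}(b), the minimax regret is
\[
\widetilde\Theta\big(d^{\,1-\alpha_k}n^{\alpha_k}\big),\qquad \alpha_k=\frac{2^{k+1}}{2^{k+2}-1}.
\]
In particular, under realizability and Bellman rank $M$ alone, it is $\widetilde\Theta(d^{1/3}n^{2/3})$.
\end{corollary}

Take $k=0$, $M=2$, $A=3$, and $H$ and $\ln F$ polylogarithmic in $n$. It follows that no algorithm has regret $\mathrm{poly}(M,A,H,\ln F)\cdot n^{\alpha}$ with $\alpha<2/3$ under the assumptions of \cite{jiang}. Exploring first and then committing already has the optimal exponent. At the other end, $\alpha_k-1/2=1/(2^{k+3}-2)$. So for $n\ge d^2$, a rank bound for $(1+o(1))\log_2\log_2n$ switches is necessary and sufficient for regret $\widetilde O(\sqrt{dn})$.

\begin{corollary}[$\sqrt n$-regret with growing ranks]\label{cor:sqrt}
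Let $\overline M:=\prod_{j\ge0}M_j^{2^{-j-1}}$. Our algorithm has expected regret $\widetilde O\big(\sqrt{\overline MAH^2n\ln F}\big)$.
\end{corollary}

For example, if each switch multiplies the rank by at most $\Gamma$, then $\overline M\le\Gamma M_0$. The bound is then polynomial, although the rank of the concatenation closure, which Theorem~\ref{thm:ave} depends on, may be exponential in $H$.

\begin{remark}[scope of the lower bound]
The learner in Theorem~\ref{thm:main}(b) is unrestricted. It may use any policies, and it may be given the list of candidate MDPs, which all have the same transitions. The bound therefore covers model-based methods. Some lower bound on $F$ in terms of $n$ is needed, since a bandit algorithm over $\Pi_0$ has regret $O(\sqrt{Fn})$.
\end{remark}

\subsection{Notations}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. In our own results, $\widetilde O$ and $\widetilde\Theta$ hide only powers of $\ln n$. The symbol $\E_\pi$ denotes expectation over an episode played with $\pi$. If $\pi$ follows $\pi_f$ from layer $s$ on, then telescoping gives the policy loss decomposition of \cite{jiang}:
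\begin{equation}\label{eq:b}
b(\pi,f,s):=\E_\pi\Big[V_f(x_s)-\sum_{h\ge s}r_h\Big]=\sum_{h\ge s}\ME(f,\pi,h).
\end{equation}

\section{Technical overview}

\subsection{An overview of \textsf{OLIVE} and \textsf{AVE}}

Both algorithms play the most optimistic surviving hypothesis $f$ until its return falls short of its prediction. They then use $\pi_f$ as a roll-in policy to test all survivors, and the rank bound limits how often this happens. To test $g$ at layer $h$, one must sometimes play $\pi_g(x_h)$. \textsf{OLIVE} plays a uniform action and accepts constant regret in that episode. \textsf{AVE} draws a survivor $g$ from a low-variance distribution and follows $\pi_g$ to the end. If the resulting policy $\pi_f\circ_h\pi_g$ is poor, it becomes the roll-in policy of a further test. This is where switches enter.

\subsection{Where the exponents come from}

Suppose we aim for regret $R$ and play $T_j$ episodes with policies from $\Pi_j$. These policies must be about $R/T_j$ from optimal. Reaching that precision takes about $d_j(T_j/R)^2$ test episodes, and these use one more switch. We arrive at the recursion
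\begin{equation}\label{eq:T}
T_0=n,\qquad T_{j+1}=d_j\,(T_j/R)^2 .
\end{equation}
The process can stop once $T_j\le R$, because that many episodes may be played at constant regret each. The quantity $R^*$ is the smallest target for which this happens within $\bar k$ steps.

\begin{lemma}\label{lem:T}
\begin{enumerate}[(a)]
\item Let $R=R^*$, and let $K$ be the least index with $R_K=R^*$. Then $T_K=R^*$, and for all $j<K$ we have $d_jT_j\le(R^*)^2$ and $d_j\le n$.
\item Let $R=R^*/2$, with all $d_j$ finite. Then $T_j\ge R^*$ for all $j\le\bar k$, and $T_{K+1}\ge T_K$ for some $K<\bar k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Induction on $j$ gives $T_j/R=(R_j/R)^{2^{j+1}-1}$.

In case (a), this shows that $T_K=R$ and that $T_j>R$ for $j<K$. The ratio $T_{j+1}/T_j$ equals $d_jT_j/R^2$. Since $d_j$ is nondecreasing, once this ratio is at least $1$ it stays at least $1$. That cannot start at an index $j<K$, because $T_K<T_j$. Hence $d_jT_j\le R^2$, and so $d_j\le R\le n$.

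In case (b), $T_j\ge2^{2^{j+1}-1}R\ge R^*$ for $j\le\bar k$. In particular $T_{\bar k}\ge n^2R/2\ge n=T_0$, so the sequence does not strictly decrease all the way to $\bar k$.
\end{proof}

\subsection{Key technical challenges and high-level ideas}

\paragraph{Forcing the recursion on every learner.}
Equation \eqref{eq:T} describes one strategy, whereas the lower bound must hold for all. We build a chain of stages, each hiding one rewarding leaf in a large tree. Such a tree has high Bellman rank. We lower the rank by adding \emph{probe} actions, whose noisy rewards expose a wrong hypothesis equally well at many leaves. Probing is the only feasible way to find the leaf, but it sends the learner into the next stage, where ignorance is more expensive. A greedy policy never probes at its own leaf. Hence stage $j$ is invisible to policies with fewer than $j$ switches, and its rank does not count against them.

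\paragraph{Matching the dependence on the ranks.}
Earlier algorithms estimate every Bellman error to a precision proportional to $1/\sqrt M$, which leads to $M^2$. We run many tests with random precisions, so that a hypothesis is removed at a rate proportional to its squared error. Survivors then have a small \emph{sum} of squared errors, and the cost becomes linear in the rank.

\paragraph{Unknown ranks.}
The algorithm guesses $R$ and replaces $T_j$ by a running count. Its regret under a guess is $\widetilde O(R)$ whatever the ranks are. The ranks are used only to show that a guess slightly above $R^*$ is rarely abandoned.

\section{Related work}

The closest work is that of Dong et al.~\cite{dong}. Our algorithm keeps their architecture: optimism, a filter on predicted performance, the low-variance action distributions of \cite{dudik,agarwal}, and recursion on poor roll-out policies. The budget rule, the random checks that replace their binary search, and the analysis for general profiles are new here. Spending effort at geometrically distributed precisions is a device usually attributed to Levin~\cite{levin}. Our counting lemma is a variant of the determinant argument of Du et al.~\cite{du}.

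The rank of \cite{jiang} is now often called the V-type Bellman rank. It has been generalized by witness rank \cite{sun}, Bellman eluder dimension \cite{jin} and bilinear classes \cite{du}. Jin et al.~\cite{jin} obtain $\sqrt n$-regret under Bellman completeness for the Q-type variant, where errors are measured along the roll-in policy's own actions. For V-type problems these works explore uniformly and give PAC bounds. For bilinear classes that need such off-policy exploration, decision-estimation methods give regret $n^{2/3}$ with a model class \cite{foster} and $n^{7/9}$ without one \cite{liu}. Theorem~\ref{thm:main}(b) shows that no framework containing the setting of \cite{jiang} can have a polynomial regret bound with exponent below $2/3$. We know of no earlier lower bound above $\sqrt n$ in that setting.

Costly informative actions are the classical source of $n^{2/3}$ rates in partial monitoring \cite{bartok}. Chen et al.~\cite{chen} use them to prove such a bound for multi-step revealing POMDPs, and theirs is the nearest precedent for our case $k=0$. Our instances also use the hidden-leaf tree of \cite{krishnamurthy}, and they hide one good expert in one of many groups, as in lower bounds for bandits with expert advice \cite{chase}. Finally, the exponents $\alpha_k$ also occur in batched bandits \cite{perchet,gao}. There they come from a limit on the adaptivity of the learner. Here the learner is fully adaptive and $k$ is a property of the environment.

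\section{The Budgeted Value-function Elimination (\textsf{BVE}) algorithm}\label{sec:alg}

Fix sufficiently large integer constants $C_0$ and $C_1$, and set
\[
L:=\lceil C_0\ln n\rceil,\qquad\Lambda:=\lceil\ln F\rceil+L,\qquad I:=\lceil\log_2n\rceil .
\]
Let $\mathcal D$ be the distribution on $\{0,\dots,I\}$ with $\mathcal D(i)\propto4^{-i}$. Then $\mathcal D(i)\ge4^{-i}/2$ and $\E_{i\sim\mathcal D}[4^i]\le I+1$. The variables $R$, $\MG$, $\cost$ and $N_0,N_1,\dots$ are shared by the three procedures.

\begin{algorithm}[ht]
\caption{\Main$(n)$}
\begin{algorithmic}[1]
\For{$R=\sqrt n,\ 2\sqrt n,\ 4\sqrt n,\dots$}\Comment{one \emph{phase} for each budget $R$}
\State $\MG\gets\MF$; \ $\cost\gets0$; \ $N_j\gets0$ for all $j$;
\While{$\cost<R$}
\State $f\gets\arg\max_{g\in\MG}V_g(x_1)$; \ $N_0\gets N_0+1$; \ \Chk$(\pi_f,f,1,0,0)$;
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The \Main{} algorithm.}
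A phase is \emph{abandoned}, together with all of its open calls, as soon as $\cost\ge R$. The algorithm stops when $n$ episodes have been played. If $\MG$ ever becomes empty, the remaining episodes are played arbitrarily.

\begin{algorithm}[ht]
\caption{\Chk$(\pi,f,s,j,\delta)$}
\begin{algorithmic}[1]
\State Draw $i\sim\mathcal D$ and play $\pi$ for $L4^i$ episodes;
\State $\hat b\gets$ the average of $V_f(x_s)-\sum_{h\ge s}r_h$ over these episodes;
\If{$\hat b\ge2\cdot2^{-i}$}
\State $\delta'\gets$ the power of two with $\hat b/4<\delta'\le\hat b/2$;
\State \textbf{if} $\delta'\ge\max\{2\delta,\ R/N_j\}$ \textbf{then} \Elim$(\pi,s,j,\delta')$;
\EndIf
\end{algorithmic}
\end{algorithm}

\paragraph{The \Chk{} procedure.}
Here $\pi\in\Pi_j$ follows $\pi_f$ from layer $s$ on, and $\delta$ is the precision of the caller. The procedure estimates $b(\pi,f,s)$ from a batch of random length, with mean $O(L^2)$. A shortfall comparable to $\delta$ or to $R/N_j$ is affordable and is ignored. A larger one, when detected, triggers an elimination step.

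\begin{algorithm}[ht]
\caption{\Elim$(\pi,s,j,\delta)$}
\begin{algorithmic}[1]
\State Play $\pi$ for $C_1A\Lambda/\delta^2$ episodes and store them, adding $\delta$ to $\cost$ after each;\label{l:store}
\State Remove $f$ from $\MG$ if, for some $h$, the stored average of $\sum_{h'\ge h}r_{h'}-V_f(x_h)$ exceeds $\delta$;\label{l:filter}
\For{$h=s,\dots,H$, and $18\Lambda$ times for each $h$}\Comment{each iteration is a \emph{block}}
\State Draw $i\sim\mathcal D$;
\For{$C_1AL4^i/\delta^2$ repetitions}
\State Find a distribution $P$ on the current $\MG$ that satisfies \eqref{eq:design};
\State Draw $g\sim P$; \ $N_{j+1}\gets N_{j+1}+1$;
\State Play $\pi\circ_h\pi_g$ once, with $a_h$ replaced by a uniform action with probability $\delta$;\label{l:probe}
\State $\cost\gets\cost+\delta$; \ \Chk$(\pi\circ_h\pi_g,\,g,\,h,\,j+1,\,\delta)$;
\EndFor
\State Remove $f$ from $\MG$ if the average of $Y_f$ over the block exceeds $2^{-i}\delta/4$ in absolute value;\label{l:learn}
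\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The \Elim{} procedure.}
Line~\ref{l:filter} removes hypotheses that predict less than $\pi$ already earns. In Line~\ref{l:probe}, the action at layer $h$ has conditional law
\[
W_P(a\mid x):=(1-\delta)\Pr_{g\sim P}[\pi_g(x)=a]+\delta/A .
\]
Writing $\widehat\E$ for the average over the stored episodes, we require that
\begin{equation}\label{eq:design}
\widehat\E\big[1/W_P(\pi_f(x_h)\mid x_h)\big]\le2A\qquad\text{for all }f\in\MG.
\end{equation}
Such a $P$ exists (Appendix~\ref{app:var}). Each episode of Line~\ref{l:probe} yields, for every $f$, the unbiased estimate
\[
Y_f:=\frac{\I[a_h=\pi_f(x_h)]}{W_P(a_h\mid x_h)}\big(V_f(x_h)-r_h-V_f(x_{h+1})\big)
\]
of $\ME(f,\pi,h)$. Line~\ref{l:learn} averages these estimates.

\section{The analysis}\label{sec:analysis}

This section proves Theorem~\ref{thm:main}(a). Let $K$ and $T_j$ be as in Lemma~\ref{lem:T}(a). If $K=0$, then $R^*=n$ and there is nothing to prove. So we assume $K\ge1$, which gives $A,H\le d_0\le n$.

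Fix a phase with budget $R$ and condition on everything before it. To define the outcome of an interrupted call, we let the phase continue in thought after its interruption. All counts and sums refer only to what was started before the interruption.

We say that \Elim$(\pi,s,j,\delta)$ has \emph{type} $(j,\delta)$. A \emph{proposal of level $j$} is the choice of a policy that accompanies an increment of $N_j$. There are at most $n$ proposals, $n$ blocks and $n$ calls to each procedure, since each of them begins by playing an episode. Every precision is a power of two in $[n^{-1/2},1/2]$, and precisions at least double along nested calls. Hence there are $O(L)$ precisions and $O(L)$ levels.

Let $\MZ$ be the event that the following hold throughout the phase.
\begin{itemize}
\item[(Z1)] Every call to \Chk{} is \emph{accurate}, meaning that $|\hat b-b(\pi,f,s)|\le2^{-i}$.
\item[(Z2)] Every average in Line~\ref{l:filter} of \Elim{} is within $\delta$ of its expectation.
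\item[(Z3)] $f^*\in\MG$.
\item[(Z4)] For every type $(j,\delta)$ and every $f$ currently in $\MG$, we have $\sum\sum_{h\ge s}\ME(f,\pi,h)^2\le\delta^2$. The outer sum is over the finished calls \Elim$(\pi,s,j,\delta)$ of that type.
\end{itemize}
Appendix~\ref{app:hp} shows that $\Pr[\MZ]\ge1-1/n$.

\subsection{Analysis for sub-procedures}

Call a proposal, with its call \Chk$(\pi,f,s,j,\delta)$, \emph{large} if $b:=b(\pi,f,s)\ge6\max\{2\delta,R/N_j\}$.

\begin{lemma}[Main lemma for \Chk]\label{lem:check}
If an accurate call to \Chk{} triggers \Elim{} with precision $\delta'$, then $\delta'\le b\le6\delta'$. For a large proposal, the call is accurate and triggers \Elim{} with conditional probability at least $b^2/144$.
\end{lemma}
\begin{proof}
Accuracy and $\hat b\ge2\cdot2^{-i}$ give $\hat b/2\le b\le3\hat b/2$, which proves the first claim.

For the second, let $i$ be the least integer with $2^{-i}\le b/3$. We have $0\le i\le I$, because $6/\sqrt n\le b\le1$. This $i$ is drawn with probability at least $(b/6)^2/2$. By Hoeffding's inequality, the call is then accurate with probability at least $1/2$. In that case $\hat b\ge2b/3\ge2\cdot2^{-i}$ and $\delta'>b/6$, so \Elim{} is called.
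\end{proof}

\begin{lemma}[Main lemma for \Elim]\label{lem:elim}
On $\MZ$, every call \Elim$(\pi,s,j,\delta)$ has $\gap(\pi)\le14\delta$. Every proposal with call \Chk$(\pi,f,s,j,\delta)$ has $\gap(\pi)\le16\delta+b(\pi,f,s)$.
\end{lemma}
\begin{proof}
We use induction on the level. At level $0$, optimism and (Z3) give $V_f(x_1)\ge V^*(x_1)$, so $\gap(\pi_f)\le b(\pi_f,f,1)$.

Suppose that a proposal satisfies the second bound and triggers \Elim{} with precision $\delta'\ge2\delta$. By Lemma~\ref{lem:check}, its gap is at most $16\delta+6\delta'\le14\delta'$.

Finally, let $\pi'=\pi\circ_h\pi_g$ be proposed by a call \Elim$(\pi,s,j,\delta)$ with $\gap(\pi)\le14\delta$. The policies $\pi$ and $\pi'$ agree before layer $h$, so
\[
\gap(\pi')=\gap(\pi)+\E_\pi\big[V^\pi(x_h)-V_g(x_h)\big]+b(\pi',g,h).
\]
The middle term is at most $2\delta$ by (Z2), because $g$ survived Line~\ref{l:filter}.
\end{proof}

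The ranks enter only through the next lemma, which is proved in Appendix~\ref{app:vol}.

\begin{lemma}\label{lem:count}
On $\MZ$, for every $j<K$ and every $\delta$, there are at most $U_j:=C_2M_jHL$ calls to \Elim{} of type $(j,\delta)$, where $C_2$ is a universal constant.
\end{lemma}

\subsection{Regret analysis}

\begin{lemma}[Regret of a phase]\label{lem:phase}
A phase with budget $R$ has expected regret $O(L^4R)$.
\end{lemma}
\begin{proof}
Index the proposals by $p$. Write $\pi_p$, $b_p$ and $\delta_p$ for the policy, the quantity \eqref{eq:b} and the caller's precision, and write $N_p$ for the value of the relevant counter just after its increment. Since $\cost\le R+1$ at all times, $\sum_p\delta_p\le R+1$. On $\MZ$, Lemma~\ref{lem:elim} gives
\begin{equation}\label{eq:gapsum}
\sum_p\gap(\pi_p)\le\sum_p\Big(28\delta_p+\frac{6R}{N_p}\Big)+\sum_{p\text{ large}}b_p .
\end{equation}
The first sum on the right is $O(L^2R)$, because each of the $O(L)$ levels contributes one harmonic sum.

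For a large $p$, let $t_p$ indicate that its check is accurate and triggers \Elim. Lemma~\ref{lem:check} gives
\[
\E\sum_{p\text{ large}}b_p\le144\,\E\sum_{p\text{ large}}\frac{t_p}{b_p}.
\]
If $t_p=1$, then the triggered call has precision $\delta'\le b_p$. Its Line~\ref{l:store} therefore adds at least $1/b_p$ to $\cost$ before any further proposal is made. Hence all terms $t_p/b_p$ other than that of the last proposal sum to at most $R$. The last term is at most $n/R\le R$. It follows that $\E\sum_{p\text{ large}}b_p\le288R$.

Outside $\MZ$, the left side of \eqref{eq:gapsum} is at most $n$. Altogether, $\E\sum_p\gap(\pi_p)\lesssim L^2R$.

It remains to account for the episodes. The length of a check is drawn independently after its policy is chosen, and has mean $O(L^2)$. So the checks contribute $O(L^4R)$. An episode of Line~\ref{l:probe} has regret at most $\gap(\pi_p)+\delta_p$. On $\MZ$, the episodes of Line~\ref{l:store} have total regret at most $14(R+1)$ by Lemma~\ref{lem:elim}, and $\MG$ is never empty. The complement of $\MZ$ adds at most $1$.
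\end{proof}

\begin{lemma}[Large budgets suffice]\label{lem:abandon}
A phase with budget $R$ is abandoned with probability at most $1/n+O\big(L^6(R^*/R)^2\big)$.
\end{lemma}
\begin{proof}
For each type, draw in advance an i.i.d.\ sequence of scales $i$ to be used by its successive blocks. For $j<K$, let $E_{j,\delta}$ be $U_jC_1A\Lambda/\delta^2$ plus the total number of repetitions in the first $18\Lambda HU_j$ blocks of type $(j,\delta)$. On $\MZ$, by Lemma~\ref{lem:count}, the calls of this type play at most $E_{j,\delta}$ episodes in Lines~\ref{l:store} and~\ref{l:probe}. Since $\Lambda\lesssim L\ln F$,
\[
\E[E_{j,\delta}]\lesssim U_j\cdot\Lambda H\cdot AL(I+1)/\delta^2\lesssim L^4d_j/\delta^2 .
\]
Put $\Xi:=1+\sum_{j<K}\sum_\delta\delta^2E_{j,\delta}/d_j$. Then $E_{j,\delta}\le\Xi d_j/\delta^2$ and $\E[\Xi]\lesssim KL^5$.

We claim that the phase is not abandoned if $\MZ$ holds and $R^2\ge4K\Xi(R^*)^2$. Let $N_j$ denote the final value of the counter. Every call of level $j$ has precision at least $R/N_j$. Summing over powers of two, we get for $j<K$
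\[
N_{j+1}\le\sum_{\delta\ge R/N_j}\frac{\Xi d_j}{\delta^2}\le2\Xi d_j\Big(\frac{N_j}{R}\Big)^2\le d_j\Big(\frac{N_j}{R^*}\Big)^2 .
\]
Since $N_0\le n$, comparison with \eqref{eq:T} gives $N_j\le T_j$ for all $j\le K$. In particular $N_K\le R^*\le R$. Thus no check of level $K$ can trigger \Elim, and there are no calls to \Elim{} of level $K$ or higher. By Lemma~\ref{lem:T}(a),
\[
\cost\le\sum_{j<K}\ \sum_{\delta\ge R/N_j}\frac{\Xi d_j}{\delta}\le\sum_{j<K}\frac{2\Xi d_jT_j}{R}\le\frac{2K\Xi(R^*)^2}{R}\le\frac R2 .
\]
This proves the claim. The lemma follows from Markov's inequality and $K^2\lesssim L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
A phase with $R\ge n$ is never abandoned, since each episode adds at most $1/2$ to $\cost$. The phase with budget $2R$ is started only if the one with budget $R$ is abandoned. By Lemmas~\ref{lem:phase} and~\ref{lem:abandon}, the expected regret is at most a constant times
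\[
L^4\sqrt n+L^4\sum_{R=2^t\sqrt n<n}R\Big(\frac1n+\min\Big\{1,\frac{L^6(R^*)^2}{R^2}\Big\}\Big)\lesssim L^7R^*.\qedhere
\]
\end{proof}

\section{The lower bound}\label{sec:lower}

We now prove Theorem~\ref{thm:main}(b). By \eqref{eq:rate}, $R_{k+1}$ is a weighted geometric mean of $R_k$ and $d_k$, and $R_0=n$. So replacing each $M_j$ by $\min\{M_j,n\}$ leaves $R^*$ unchanged, and we assume that the $M_j$ are integers with $M_j\le n$. Let $R=R^*/2$, take $T_j$ and $K$ from Lemma~\ref{lem:T}(b), and let $\kappa:=K+1\le\bar k$. Set
\begin{gather*}
D:=\lceil3\log_2n\rceil,\qquad H':=\lfloor H/\kappa\rfloor-D,\qquad A':=A-1,\qquad N:=\lfloor F^{1/(2\kappa)}\rfloor,\\
u:=\frac1{2\kappa},\qquad\gamma_j:=\frac{R}{150\,\kappa HT_j},\qquad\beta_j:=u\gamma_j\Big(1-\frac1{A'}\Big).
\end{gather*}
If the constant $C$ in the theorem is large enough, then
\[
H'\ge\frac H{2\kappa},\qquad N\ge n^{22},\qquad\ln N\ge\frac{\ln F}{4\kappa},\qquad n\ge8\kappa,\qquad\gamma_j\le\frac1{300H}.
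\]
Define $v_{K+1}:=0$ and, for $j=K,\dots,0$,
\[
w_j:=u/2+v_{j+1},\qquad v_j:=w_j+(H'+1/2)\beta_j .
\]

\subsection{The hard instances}

The MDP has stages $0,\dots,K$, which occupy consecutive blocks of $D+H'$ layers. It also has an absorbing terminal state with zero reward. The initial state is the root of stage $0$. Stage $j$ is built as follows.

\paragraph{The tree and its keys.}
The first $D$ layers form a deterministic, reward-free tree in which each node has one or two children, selected by the action. The tree has $(M_j-1)n^2\le n^3$ leaves, grouped into $M_j-1$ \emph{sectors} of $n^2$ leaves each. Each leaf carries $N$ \emph{keys}. Let $\Theta_j$ be the set of all keys of the stage, and let $\ell(\theta)$ be the leaf of the key $\theta$. The sector of a key is the sector of its leaf. One key $\theta_j\in\Theta_j$ is secret.

\paragraph{The corridors.}
Each leaf $\ell$ begins a corridor with states $(\ell,i,z)$ for $i=1,\dots,H'$. The context $z\in[A']^{\Theta_j}$ is drawn uniformly and afresh at every step. It assigns an action $z_\theta$ to each key $\theta$. The actions in a corridor are the \emph{probes} $1,\dots,A'$ and the action \textsc{stay}, which comes last in the tie-breaking order.
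\begin{itemize}
\item \textsc{Stay} pays $\beta_j\I[\ell=\ell(\theta_j)]$ and leads to step $i+1$. At step $H'$ it pays a further $w_j+\beta_j/2$ and leads to the terminal state.
\item Probe $a$ pays $u$ with probability
\begin{equation}\label{eq:probe}
\frac12+\gamma_j\,\I[\ell\text{ is in the sector of }\theta_j]\Big(\I[a=z_{\theta_j}]-\frac1{A'}\Big),
\end{equation}
and pays $0$ otherwise. It leads through reward-free waiting states to the root of stage $j+1$, or to the terminal state if $j=K$.
\end{itemize}

Each $\boldsymbol\theta=(\theta_0,\dots,\theta_K)$ defines an MDP $\mathcal M_{\boldsymbol\theta}$, and the transitions do not depend on $\boldsymbol\theta$. Let $\MF$ consist of the optimal $Q$-functions $f_{\boldsymbol\theta}$ of these MDPs. Their number is at most $(n^3N)^\kappa\le F$, and realizability holds by construction.

The rewards are correctly normalized. Indeed, $(H'+1/2)\beta_j\le u/2$, so $v_j\le(\kappa-j)u$. An episode collects at most $3u/2$ in each stage that it leaves by a probe, and at most $v_j$ in a stage $j$ where it stays to the end. The total is at most $3\kappa u/2<1$.

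Backward induction shows that the root of stage $j$ has optimal value $v_j$ for every $\boldsymbol\theta$. A probe outside the sector of $\theta_j$ is then worth $w_j$, and the best probe inside it is worth $w_j+\beta_j$. At a corridor state $(\ell,i,z)$ we obtain the following.
\begin{center}
\begin{tabular}{l|l|l}
position of $\ell$ & greedy action of $f_{\boldsymbol\theta}$ & predicted value\\\hline
$\ell=\ell(\theta_j)$ & \textsc{stay} & $w_j+(H'-i+3/2)\beta_j$\\
another leaf in the sector of $\theta_j$ & probe $z_{\theta_j}$ & $w_j+\beta_j$\\
a leaf in another sector & \textsc{stay} & $w_j+\beta_j/2$
\end{tabular}
\end{center}

\subsection{The rank profile}

\begin{lemma}\label{lem:profile}
Every $\mathcal M_{\boldsymbol\theta}$ satisfies Assumption~\ref{as:rank} with the class $\MF$.
\end{lemma}
\begin{proof}
A hypothesis $f_{\boldsymbol\theta'}$ satisfies the Bellman equation of $\mathcal M_{\boldsymbol\theta'}$, which has the same transitions as $\mathcal M_{\boldsymbol\theta}$. So its Bellman error at a state is the mean reward of its greedy action in $\mathcal M_{\boldsymbol\theta'}$ minus the mean reward of that action in $\mathcal M_{\boldsymbol\theta}$. This vanishes outside the corridors.

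Fix a corridor layer $h$ of stage $j$. Let $e(\ell)$ be the error in the corridor of $\ell$, averaged over $z$. Since $z$ is fresh, every roll-in policy $\pi$ has
\begin{equation}\label{eq:factor}
\ME(f_{\boldsymbol\theta'},\pi,h)=\sum_\ell\Pr\nolimits_\pi[x_h\text{ is in the corridor of }\ell]\;e(\ell).
\end{equation}
If $\theta'_j=\theta_j$, then $e\equiv0$. Otherwise, consider a leaf $\ell\ne\ell(\theta_j)$.
\begin{itemize}
\item If $\ell=\ell(\theta_j')$, the hypothesis stays and predicts a bonus $\beta_j$ that is not paid. So $e(\ell)=\beta_j$.
\item If $\ell$ is another leaf in the sector of $\theta'_j$, the hypothesis plays probe $z_{\theta'_j}$ and predicts mean reward $u/2+\beta_j$. The true mean is $u/2$, because $z_{\theta'_j}$ and $z_{\theta_j}$ are independent and uniform. So again $e(\ell)=\beta_j$.
\item In any other sector, the hypothesis stays and predicts correctly. So $e(\ell)=0$.
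\end{itemize}
Thus $e$ always lies in the span of the $M_j-1$ sector indicators and the indicator of $\ell(\theta_j)$. By \eqref{eq:factor}, the error matrix at layer $h$ has rank at most $M_j$ over any set of roll-in policies. This is the required bound over $\Pi_k$ for every $k\ge j$.

Now let $k<j$. A policy that follows one hypothesis throughout a stage walks to the leaf of that hypothesis and stays until the episode terminates. So a policy that passes through a stage must switch hypotheses inside it. A policy in $\Pi_k$ therefore never reaches stage $j$, and the matrix over $\Pi_k$ is zero.
\end{proof}

\subsection{Regret on the hard instances}

The next lemma says that the secret leaf of a stage cannot be found without many probes in that stage. Its proof is in Appendix~\ref{app:hide}.

\begin{lemma}\label{lem:hide}
Fix $j$, fix all secret keys other than $\theta_j$, and draw $\theta_j$ uniformly. Consider a learner that plays at most $n$ episodes and, whatever it observes, makes at most $B\ge1$ probes in stage $j$. The probability that it ever visits $\ell(\theta_j)$ is at most
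\[
\frac2n+\frac{160\,\gamma_j^2B}{(M_j-1)A'\ln N}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Draw $\boldsymbol\theta$ uniformly and fix any learner. Stop it at the end of the first episode after which some stage $j\le K$ has been entered $\lceil T_j\rceil$ times. This happens by episode $n$, because $T_0=n$.

The stopped learner makes at most $\lceil T_{j+1}\rceil\le2T_{j+1}$ probes in stage $j$. For $j<K$, this is because each such probe enters stage $j+1$. For $j=K$, it is because each episode has at most one probe in that stage and $T_K\le T_{K+1}$.

We have $(M_j-1)A'\ln N\ge M_jA\ln F/(16\kappa)$ and $T_{j+1}=M_jAH^2\ln F\cdot(T_j/R)^2$. By Lemma~\ref{lem:hide}, the stopped learner visits $\ell(\theta_j)$ with probability at most
\[
\frac2n+5120\,\kappa\Big(\frac{\gamma_jHT_j}{R}\Big)^2=\frac2n+\frac{5120}{150^2\,\kappa}\le\frac1{2\kappa}.
\]
So with probability at least $1/2$, it visits none of the $\kappa$ secret leaves.

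The expected regret equals the expected sum of the nonnegative terms $V^*(x_h)-Q^*(x_h,a_h)$ over all steps. Along a path from the root of stage $j$ to a leaf other than $\ell(\theta_j)$, these terms telescope to at least $v_j-(w_j+\beta_j)\ge H'\beta_j/2$. On the event above, the stage $j$ that caused the stop therefore contributes at least
\[
T_j\cdot\frac{H'\beta_j}2\ge T_j\cdot\frac H{2\kappa}\cdot\frac{u\gamma_j}4=\frac R{2400\,\kappa^3}.
\]
The expected regret, averaged over $\boldsymbol\theta$, is thus at least $R^*/(9600\,\kappa^3)$.
\end{proof}

\section{Conclusion}

Low Bellman rank makes a near-optimal policy learnable, but by itself it guarantees only $n^{2/3}$-regret. Faster rates depend on the rank of the roll-in policies that exploration creates, and the rank after $j$ switches enters the minimax regret with weight proportional to $2^{-j}$. Our bounds leave a polylogarithmic gap and are stated for finite classes. Like \textsf{OLIVE} and \textsf{AVE}, our algorithm enumerates $\MF$ and is not computationally efficient.

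\appendix

\section{Low variance estimation}\label{app:var}

The existence of a distribution satisfying \eqref{eq:design} is due to \cite{dudik}. For a short proof, let $P$ maximize $\widehat\E\sum_a\ln W_P(a\mid x_h)$ over distributions on $\MG$. The derivative in the direction of the point mass at $f\in\MG$ is nonpositive, so
\[
\widehat\E\,\frac1{W_P(\pi_f(x_h)\mid x_h)}\le\widehat\E\sum_a\frac{\Pr_{g\sim P}[\pi_g(x_h)=a]}{W_P(a\mid x_h)}\le\frac A{1-\delta}\le2A .
\]
To pass from the sample to the population, we use the following published result, with its smoothing parameter set to $\mu=\delta/A$.

\begin{lemma}[Lemma 10 of \cite{agarwal}]\label{lem:monster}
Let $0<\delta\le1/2$ and $0<\eta<1$, and let $\widehat\E$ average over at least $A\ln(2F/\eta)/\delta^2$ independent copies of a random state $x$. With probability at least $1-\eta$, for all distributions $P$ on $\MF$ and all $f\in\MF$,
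\[
\E\big[1/W_P(\pi_f(x)\mid x)\big]\le6.4\,\widehat\E\big[1/W_P(\pi_f(x)\mid x)\big]+81.3A .
\]
\end{lemma}

\section{High probability events}\label{app:hp}

We show that $\Pr[\MZ]\ge1-1/n$. Recall that $H\le n$.

\paragraph{Checks and stored samples.}
By Hoeffding's inequality, each check is inaccurate with conditional probability at most $2e^{-L/2}$.

Call the sample stored by a call to \Elim{} \emph{good} if, at every layer, the averages in Line~\ref{l:filter} are within $\delta$ of their means for all $f\in\MF$ and the conclusion of Lemma~\ref{lem:monster} holds. By Hoeffding's inequality and that lemma, a sample fails to be good with probability at most $3He^{-L}$. With a good sample, $f^*$ survives Line~\ref{l:filter}, since $V^\pi\le V^*$. Moreover, \eqref{eq:design} then implies $\E_\pi[1/W_P(\pi_f(x_h)\mid x_h)]\le95A$ for every $P$ used in the call and every $f$ in $\MG$ at that time.

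\paragraph{One block.}
Fix $f$ and a block at layer $h$ in a call with a good sample. Condition on the past and on the scale $i$. Write $e=\ME(f,\pi,h)$, $m=C_1AL4^i/\delta^2$ and $a=2^{-i}\delta/4$.

In each repetition consider $(Y_f-e)\,\I[f\in\MG]$, with the indicator evaluated when $P$ is chosen. These variables form a martingale difference sequence, whatever the nested calls do in between. They are bounded by $4A/\delta$ and have conditional variance at most $4\cdot95A$. By Freedman's inequality \cite{freedman}, their average exceeds $a$ in absolute value with probability at most
\begin{equation}\label{eq:freedman}
2\exp\Big(-\frac{ma^2}{760A+8Aa/(3\delta)}\Big)\le2\exp\Big(-\frac{C_1L}{16\cdot761}\Big)\le2e^{-L}.
\end{equation}
For $f=f^*$ we have $e=0$. So Line~\ref{l:learn} of this block removes $f^*$ with probability at most $2e^{-L}$.

For general $f$, let $y=\min\{1,|e|/\delta\}$. If $y\ge2^{-I}$, take the least $i\ge0$ with $2^{-i}\le y$. This scale is drawn with probability at least $y^2/8$, and it gives $|e|>2a$. By \eqref{eq:freedman}, $f$ is then outside $\MG$ at the end of the block with probability at least $1/2$. Hence in all cases, given the past,
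\begin{equation}\label{eq:survive}
\Pr[f\in\MG\text{ at the end of the block}]\le\exp\big(-(y^2-4^{-I})/16\big).
\end{equation}

\paragraph{Sums of squared errors.}
Fix $f$ and a type $(j,\delta)$. Blocks of this type do not overlap in time, because nested calls have higher levels. Let $y_t$ be the value of $y$ for the $t$-th such block. Let $Z_t$ equal $\exp\big(\sum_{t'\le t}(y_{t'}^2-4^{-I})/16\big)$ if $f\in\MG$ after block $t$ and the samples used by these $t$ blocks are good, and let $Z_t=0$ otherwise. By \eqref{eq:survive}, $Z_t$ is a nonnegative supermartingale with $Z_0=1$. So it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}\le e^{-L}/F$.

Suppose that this does not happen, that all samples are good, and that $f\in\MG$. The finished blocks of this type then satisfy $\sum_ty_t^2\le16\Lambda+n4^{-I}\le17\Lambda$. A finished call has $18\Lambda$ blocks for each layer $h\ge s$, so
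\[
\sum_{\text{finished calls}}\ \sum_{h\ge s}\min\big\{1,\ME(f,\pi,h)^2/\delta^2\big\}\le17/18 .
\]
No term can equal $1$, so the minimum may be dropped. This is (Z4) for $f$ and this type.

Finally, take a union bound over at most $n$ checks, $n$ samples and $n$ blocks, and over all $f$ and the $O(L^2)$ types. This gives $1-\Pr[\MZ]\lesssim(n^2+L^2)e^{-L/2}$, which is below $1/n$ when $C_0$ is large.

\section{The volumetric argument}\label{app:vol}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Write $M=M_j$, so that $M\le n$ by Lemma~\ref{lem:T}(a). At each layer, choose from the columns of the error matrix over $\Pi_j$ a basis of the column space with maximum volume. By Cramer's rule, every column has coordinates in $[-1,1]$ in this basis. The entries of the matrix lie in $[-2,2]$. We obtain a factorization $\ME(f,\pi,h)=\langle\xi_h(f),\nu_h(\pi)\rangle$ in $\mathbb R^M$ with $\|\xi_h(f)\|^2\le4M$ and $\|\nu_h(\pi)\|^2\le M$.

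Let the calls of type $(j,\delta)$ have arguments $(\pi_t,s_t)$ for $t=1,\dots,U$, where $U\le n$. Let $f_t$ be the hypothesis in the check that triggered call $t$. Put
\[
\nu_{t,h}:=\I[h\ge s_t]\,\nu_h(\pi_t),\qquad\lambda:=\frac{\delta^2}{4MH},\qquad\Sigma_{t,h}:=\lambda\,\mathrm{Id}+\sum_{t'<t}\nu_{t',h}\nu_{t',h}^\top .
\]
When $\pi_t$ was proposed, $f_t$ was in $\MG$ and all earlier calls of level $j$ had finished. By (Z4) and the choice of $\lambda$, we have $\sum_h\|\xi_h(f_t)\|_{\Sigma_{t,h}}^2\le2\delta^2$. Lemma~\ref{lem:check}, \eqref{eq:b} and the Cauchy--Schwarz inequality give
\[
\delta\le\sum_h\langle\xi_h(f_t),\nu_{t,h}\rangle\le\sqrt2\,\delta\,\Big(\sum_h\|\nu_{t,h}\|^2_{\Sigma_{t,h}^{-1}}\Big)^{1/2}.
\]
So each call multiplies $\prod_h\det\Sigma_{t,h}$ by $\prod_h\big(1+\|\nu_{t,h}\|^2_{\Sigma_{t,h}^{-1}}\big)\ge3/2$. All eigenvalues stay in $[\lambda,\lambda+nM]$. Hence $(3/2)^U\le(1+nM/\lambda)^{MH}$. Since $nM/\lambda\le4n^5$, we conclude that $U\lesssim MH\ln n$.
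\end{proof}

\section{Omitted proof in Section~\ref{sec:lower}}\label{app:hide}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We drop the index $j$ and write $S=M_j-1$ for the number of sectors. The other stages do not depend on the key of this stage, so we regard them as part of the learner. Let $\E_0$ denote expectation in the \emph{null} environment, where every probe pays with probability $1/2$ and no leaf is secret.

For each key $\theta$, define a process $Z(\theta)$ that starts at $1$. When probe $a$ is played at a state $(\ell,i,z)$, multiply $Z(\theta)$ by $1+2\gamma c_\theta$ if the probe pays and by $1-2\gamma c_\theta$ if it does not, where
\[
c_\theta:=\I[\ell\text{ is in the sector of }\theta]\,\big(\I[a=z_\theta]-1/A'\big).
\]
We \emph{freeze} $Z(\theta)$ once it exceeds $N^{1/4}$. It is a martingale under the null. Up to the moment when it freezes or $\ell(\theta)$ is first reached, it is the likelihood ratio of the history under key $\theta$ with respect to the null.

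\paragraph{Step 1: averages over a leaf hardly move.}
Index the corridor steps of this stage by $t$. There are at most $nH\le n^2$ of them. Let $q_t(\theta)$ be the value of $Z(\theta)$ before step $t$ if it is not frozen, and $0$ otherwise. For a leaf $\ell$ and a probe $a$, set
\[
X_t(\ell,a):=\frac1N\sum_{\theta:\,\ell(\theta)=\ell}q_t(\theta)\Big(\I[z_\theta=a]-\frac1{A'}\Big),
\]
where $z$ is the context of step $t$. The weights $q_t(\theta)\le N^{1/4}$ are fixed before $z$ is drawn, and the coordinates of $z$ are independent. So $X_t(\ell,a)$ has conditional second moment at most $N^{-1/2}/A'$.

Let $X_t:=\max_{\ell,a}|X_t(\ell,a)|$ and $X:=\sum_tX_t$. Summing the second moments over at most $n^3$ leaves and $A'$ probes gives
\[
\E_0[X]\le n^2\cdot n^{3/2}N^{-1/4}\le n^{-2}.
\]
Whatever the learner does at step $t$, the average of $Z(\theta)$ over the keys of any leaf changes by at most $2\gamma X_t\le X_t$. All these averages are therefore at most $1+X$ at all times.

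\paragraph{Step 2: reaching the leaf before freezing.}
Under key $\theta$, the probability of reaching $\ell(\theta)$ before $Z(\theta)$ freezes is at most the null expectation of the sum of $Z(\theta)$ over all arrivals at $\ell(\theta)$. There are at most $n$ arrivals at leaves in total, and there are $Sn^2$ leaves. Averaging over $\theta$, this probability is at most
\[
\frac{n\,\E_0[1+X]}{Sn^2}\le\frac2n .
\]

\paragraph{Step 3: freezing before reaching the leaf.}
Let $Z_\infty(\theta)$ be the final value of $Z(\theta)$. Under key $\theta$, the probability of freezing first is at most $\E_0\big[Z_\infty(\theta)\,\I[Z_\infty(\theta)>N^{1/4}]\big]$. The function $x\ln x-x+1$ is nonnegative, and it is at least $(x\ln N)/8$ when $x>N^{1/4}$. Since $\E_0[Z_\infty(\theta)]=1$, the probability is at most
\begin{equation}\label{eq:entropy}
\frac8{\ln N}\,\E_0\big[Z_\infty(\theta)\ln Z_\infty(\theta)\big].
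\end{equation}

We have $(1+y)\ln(1+y)\le y+y^2$ for $|y|<1$. So a probe at step $t$ increases $Z(\theta)\ln Z(\theta)$ by at most $4\gamma^2q_t(\theta)c_\theta^2$ in conditional null expectation. Only the keys of one sector have $c_\theta\ne0$, and these satisfy $c_\theta^2\le c_\theta+2/A'$. By Step 1, the average of $q_t(\theta)c_\theta^2$ over all keys is at most
\[
\frac1S\Big(X_t+\frac{2(1+X)}{A'}\Big).
\]
Summing over at most $B$ probes, and using $A'\le n$ and $B\ge1$, we find that the average over $\theta$ of $\E_0[Z_\infty(\theta)\ln Z_\infty(\theta)]$ is at most
\[
\frac{4\gamma^2}S\,\E_0\Big[X+\frac{2B(1+X)}{A'}\Big]\le\frac{20\gamma^2B}{SA'} .
\]
Substituting this into \eqref{eq:entropy} and adding the bound of Step 2 proves the lemma.
\end{proof}

\end{document}
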